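# Which temperature does the semi-dual select? Tuning Sinkhorn maps in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vacher and Vialard proposed to tune the temperature of a Sinkhorn map by minimizing a regularized semi-dual on held-out data. We determine which temperature this rule returns in high dimension. We consider well-conditioned Gaussian data in dimension $d$ with $n=d^\alpha$ samples, for every $\alpha>1/2$, and compute the exact asymptotics of the selected temperature and of the temperature closest to the true Optimal Transport (OT) map.

The rule is too cold by a universal factor, equal to $\sqrt2$ up to a transition at $n=d^{3/2}$. The best Sinkhorn map beats the constant map. The selected one is worse than the constant map, by a margin that grows with the sample size. The proof rests on a uniform bound on the Sinkhorn scalings, valid at all temperatures above the freezing point of the associated random energy model.

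We then turn to Domain Adaptation (DA). In a two-class model where the OT map preserves labels exactly, the selected and the closest Sinkhorn maps both transfer labels at chance level, while a hotter one is asymptotically perfect.

## 1 Introduction

The Sinkhorn model (Cuturi, 2013) yields a widely used estimator of the OT map $T_0$ between two sampled measures $\mu$ and $\nu$. It produces a convex potential $\hat f_\varepsilon$ for each temperature $\varepsilon$, and one would like to minimize
$$e_\mu(\hat f_\varepsilon)=\int\|\nabla \hat f_\varepsilon-T_0\|^2\,d\mu .$$
This error cannot be observed. Vacher and Vialard (2022) showed that the semi-dual can stand in for it. Among $M$-smooth and $\gamma$-strongly convex potentials, it selects one whose error is at most $M/\gamma$ times the smallest, plus a sampling term.

Sinkhorn potentials are not strongly convex, and their conjugates are infinite outside the convex hull of the training targets. Vacher and Vialard therefore add a small quadratic term. The resulting rule works very well in their experiments in dimension 8, and they go on to use it on deep image features. In high dimension, however, almost every test point lies far outside the hull, and the factor $M/\gamma$ diverges. We ask what the rule selects there.

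**The validation criterion.** Let $q=\|\cdot\|^2/2$ and $\delta>0$. Given test batches $(X_i')_{i\le n}$ from $\mu$ and $(Y_i')_{i\le n}$ from $\nu$, the rule minimizes
$$\hat J(\varepsilon)=\frac1n\sum_i(\hat f_\varepsilon+\delta q)(X_i')+\frac1n\sum_i(\hat f_\varepsilon+\delta q)^*(Y_i').$$
As in the original protocol, errors are measured on $\hat f_\varepsilon$ itself.

**Related works.** Divol et al. (2022, Sec. 4.2) improve the sampling term of semi-dual selection under a Poincaré inequality. Their bound holds up to constants and does not identify the selected candidate. Rates for Sinkhorn maps in fixed dimension are given by Pooladian and Niles-Weed (2021) and Kato and Wang (2027). The dimension-free rates of Rigollet and Stromme (2022) concern the population entropic map at a fixed temperature. Landa (2020) proves concentration of the scalings of a random matrix. His bounds deteriorate polynomially with the ratio of its largest to its smallest entry, which here is a power of $n$. On the practical side, Zhang et al. (2025) recommend measuring $\varepsilon$ in standard deviations of the cost, and this is the unit in which our results are stated.

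We view the Sinkhorn weights as the Gibbs measure of a random energy model (Derrida, 1981). This viewpoint is borrowed from the analysis of kernel density estimators by Biroli and Mézard (2024), who also stress that quadratic losses can be dominated by rare events. For Gibbs measures without marginal constraints, the exponent $\chi$ of Section 4 and its change of regime are known in physics (Fyodorov, 2009). In our setting the energies are dependent, and the weights also involve scalings defined implicitly by the whole sample.

**Our contributions.** We find the selected and the optimal temperatures, with their constants, at every polynomial sample size above $\sqrt d$ (Theorem 1). We show that the held-out transport cost does find the optimal one (Proposition 1). The main tool is a bound on the Sinkhorn scalings throughout the unfrozen phase (Proposition 2). Finally, we prove that the DA phenomenon observed by Vacher and Vialard can occur when OT is an exactly correct model of the shift (Theorem 2).

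**Assumptions and notations.** The source $\mu$ is the law of $\sigma\theta+\Sigma_0^{1/2}Z$, where $Z\sim\mathcal N(0,I_d)$ and the label $\sigma$ is an independent uniform sign. We assume $\|\theta\|^2\le d^{1/2-c_0}$ for some $c_0>0$. The vector $\theta$ matters only in Section 5, and $\theta=0$ gives Gaussian measures.

The target $\nu$ is the image of $\mu$ under a symmetric positive definite matrix $A$, so that $T_0(x)=Ax$. The spectra of $A$ and $\Sigma_0$ lie in a fixed interval $[1/\Lambda,\Lambda]$, and $\delta\in(0,1/\Lambda)$ is fixed. We set
$$\Sigma_1=A\Sigma_0A,\qquad s^2=\operatorname{tr}(\Sigma_0\Sigma_1),\qquad \tau=\operatorname{tr}(A\Sigma_0\Sigma_1),\qquad e_0=\int\|y\|^2d\nu .$$
The last three quantities are of order $d$, and $e_0$ is the error of the best constant map.

The training batches $(X_i),(Y_j)$ and the two test batches are independent and have size $n=d^{\alpha+o(1)}$, where $\alpha>1/2$ is fixed and $d\to\infty$. Temperatures range over the grid
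$$\mathcal E=\{(1+1/\log d)^k:k\in\mathbb Z\}\cap[d^{-3},d^3].$$
We write
$$L=\sqrt{2\log n},\qquad a=\frac1{2\alpha},\qquad \beta=\frac s\varepsilon,\qquad b=\frac\beta L,$$
so that $\sqrt d=n^{a+o(1)}$. Constants $c,C>0$ depend only on fixed parameters and may change from line to line. "W.h.p." means with probability tending to one.

## 2 The semi-dual of a Sinkhorn potential

The Sinkhorn potential and its gradient are
$$\hat f_\varepsilon(x)=\varepsilon\log\Big(\frac1n\sum_jv_je^{x^\top Y_j/\varepsilon}\Big),\qquad T_\varepsilon(x)=\sum_jp_j(x)Y_j,\qquad p_j(x)=\frac{v_je^{x^\top Y_j/\varepsilon}}{\sum_lv_le^{x^\top Y_l/\varepsilon}} .$$
The *scalings* $v_j>0$ are determined by the equations $\sum_ip_j(X_i)=1$ and by the normalization $\frac1n\sum_jv_j=1$. For a probability vector $w$ we write $Yw=\sum_jw_jY_j$.

**Lemma 1.** *For every $y$,*
$$(\hat f_\varepsilon+\delta q)^*(y)=\min_w\Big\{\varepsilon\,\mathrm{KL}(w\,|\,v/n)+\frac{\|y-Yw\|^2}{2\delta}\Big\},$$
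*where the minimum is over probability vectors.*

*Proof.* We have $\hat f_\varepsilon(x)=\max_w\{x^\top Yw-\varepsilon\,\mathrm{KL}(w|v/n)\}$. Insert this in the definition of the conjugate, exchange $\sup_x$ and $\min_w$ by the minimax theorem, and maximize in $x$. ∎

**An informal picture.** The lemma suggests the following, which the proofs make precise. The projection of a test point onto the hull is spread over about $\sqrt d$ training points. The semi-dual favors the temperature at which the weights $p(x)$ have the same *Shannon* entropy as this projection.

The quadratic error involves a different entropy. It trades a gain of order $\beta\sqrt d$ against a variance of order $d\,\mathbb E\|p(x)\|^2$, and so it asks for the *collision probability* $\mathbb E\|p(x)\|^2$ to be about $1/\sqrt d$. The two requirements would agree if the weights were flat on their support. Sinkhorn weights are close to log-normal, and for them the requirements differ.

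## 3 Temperature selection

Let $\varepsilon_{\rm sd}$ minimize $\hat J$ over $\mathcal E$, and let the oracle temperature $\varepsilon_{\rm or}$ minimize $e_\mu(\hat f_\varepsilon)$ over $\mathcal E$.

**Theorem 1.** *The following hold, with $o(1)$ terms tending to zero in probability.*

*(i) The selected temperature satisfies*
$$\varepsilon_{\rm sd}=\frac{(1+o(1))\,s}{\sqrt{2\log(n/\sqrt d)}},\qquad e_\mu(\hat f_{\varepsilon_{\rm sd}})=e_0+d^{\zeta(\alpha)+o(1)},$$
*where $\zeta(\alpha)=\alpha$ for $\alpha\le3/4$ and $\zeta(\alpha)=1-\frac1{8(2\alpha-1)}$ for $\alpha\ge3/4$.*

*(ii) The oracle temperature satisfies*
$$\varepsilon_{\rm or}=\frac{(1+o(1))\,s}{\beta_*},\qquad e_\mu(\hat f_{\varepsilon_{\rm or}})=e_0-(2+o(1))\frac{\tau\beta_*}{s},$$
*where*
$$\beta_*=\begin{cases}\sqrt{\log(n/\sqrt d)}&\text{if }\alpha\le3/2,\\[2pt] \sqrt{\log(n^2d)}-\sqrt{\log d}&\text{if }\alpha>3/2.\end{cases}$$

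All remaining proofs are in the Appendix. The theorem gives
$$\frac{\varepsilon_{\rm or}}{\varepsilon_{\rm sd}}\ \longrightarrow\ \begin{cases}\sqrt2&\text{if }1/2<\alpha\le3/2,\\[4pt] \dfrac{\sqrt{2\alpha-1}}{\sqrt{2\alpha+1}-1}&\text{if }\alpha\ge3/2.\end{cases}$$
This limit always exceeds one. It does not depend on the covariances, on the true map or on $\delta$.

A constant factor in the temperature has a polynomial effect. The oracle improves on the constant map by an amount of order $\sqrt{d\log n}$. The selected map loses $d^{\zeta(\alpha)+o(1)}$, and $\zeta$ increases from $1/2$ to $1$. Thus, among polynomial sample sizes, *more data makes the selected map worse*.

Both amounts are $o(e_0)$, so the multiplicative guarantee of Vacher and Vialard is not contradicted. The difference from $e_0$ is the relevant quantity here, because no map with values in the hull of the $Y_j$ gains more than $2\,\mathbb E\max_j(Ax)^\top Y_j=O(\sqrt{d\log n})$.

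The oracle temperature can nevertheless be found from the data, with no Legendre transform.

**Proposition 1.** *Both conclusions of Theorem 1(ii) also hold for any minimizer over $\mathcal E$ of the held-out transport cost $\frac1n\sum_i\|T_\varepsilon(X_i')-X_i'\|^2$.*

This is specific to the present regime, since the transport cost is in general not minimized by $T_0$.

## 4 Sinkhorn weights

**Bounded scalings.** For a new point $x$, the energies $x^\top Y_j/s$ are nearly standard Gaussian variables, and the largest is about $L$. The corresponding random energy model freezes at $b=1$. Well before this point, the entries of the Sinkhorn kernel range over several powers of $n$. The next result shows that enforcing the marginals still inflates no target point.

**Proposition 2.** *Fix $b_1<1$. There is $C$ such that, w.h.p., $\max_jv_j\le C$ for all $\varepsilon\in\mathcal E$ with $b\le b_1$.*

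The proof turns the Sinkhorn equations into a linear inequality for a truncated kernel, which has a large spectral gap.

**Collision probability.** Define
$$\chi(b)=\begin{cases}1-2b^2&\text{if }0\le b^2\le1/3,\\[2pt] (1-b^2)^2/(4b^2)&\text{if }1/3\le b^2\le1.\end{cases}$$
This function is continuous, decreases strictly from $1$ to $0$, and satisfies $\chi(b)\ge1-2b^2$.

**Proposition 3.** *Fix $b_1\in(0,1)$. W.h.p. over the training batches, the following hold for all $\varepsilon\in\mathcal E$, with expectations over $x\sim\mu$.*

*(i) If $b\le b_1$, then $\mathbb E\|p(x)\|^2\le Cn^{-\chi(b)}$, and $\mathbb E[p_j(x)p_l(x)]\le C/n^2$ for $j\ne l$.*

*(ii) If $b\ge b_1$, then $\mathbb E\|p(x)\|^2\ge n^{-\chi(b_1)-o(1)}$.*

Part (ii) holds for arbitrary positive scalings, and so does our lower bound on the semi-dual. This is why we never need to solve the Sinkhorn equations in the frozen phase.

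In these units, the two temperatures of Theorem 1 are defined by $1-b_{\rm sd}^2=a$ and $\chi(b_{\rm or})=a$. Explicitly,
$$b_{\rm sd}=\sqrt{1-a},\qquad b_{\rm or}=\begin{cases}\sqrt{(1-a)/2}&\text{if }a\ge1/3,\\ \sqrt{1+a}-\sqrt a&\text{if }a\le1/3.\end{cases}\tag{1}$$

## 5 Domain Adaptation

Following Courty et al. (2017), Vacher and Vialard transport labelled source points and classify target points by their nearest transported neighbor. They find that the selected map is often a poor choice for this task. The usual DeCAF features have 4096 coordinates, and the Office-Caltech domains contain roughly 150 to 1100 images each. This motivates the range $1/2<\alpha<1$.

We take $\Sigma_0=A=I_d$. Translating $\nu$ changes neither $\varepsilon_{\rm sd}$, nor $\varepsilon_{\rm or}$, nor the accuracies below, so this covers a shift by any translation. The OT map then sends each source class exactly onto the corresponding target class.

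Draw a further batch $x_1,\dots,x_m$ of labelled source points, with $m\to\infty$ and $m=n^{o(1)}$. Given a map $T$, a new target point receives the label of its nearest neighbor among the $T(x_i)$. Let $\mathrm{acc}(T)$ be the probability that this label is correct, conditionally on the training and test batches.

**Theorem 2.** *Let $1/2<\alpha<1$ and $\|\theta\|^2=d^\omega$, with $\frac12-\frac\alpha4<\omega<\frac38$. Then, in probability,*
$$\mathrm{acc}(T_{\varepsilon_{\rm sd}})\to\tfrac12,\qquad \mathrm{acc}(T_{\varepsilon_{\rm or}})\to\tfrac12,\qquad \mathrm{acc}(T_0)\to\tfrac12,$$
*whereas $\mathrm{acc}(T_\varepsilon)\to1$ for $\varepsilon\in\mathcal E$ with $\varepsilon\ge d^2$.*

The range of $\omega$ is nonempty for every such $\alpha$. The theorem confirms, in an extreme form, that closeness to the OT map and accuracy can disagree. It also shows that such a disagreement is not by itself evidence against OT as a model of the shift. To first order, a hot Sinkhorn map multiplies by the empirical target covariance. It succeeds because this operation removes noise that would otherwise defeat the nearest-neighbor rule.

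## 6 Conclusion

In high dimension, the regularized semi-dual and the quadratic error tune two different entropies of the Sinkhorn weights. The resulting temperatures differ by an explicit universal factor, which is enough to turn a gain over the constant map into a larger loss.

Our results are asymptotic, and we make no quantitative claim about real features, whose covariances are far from well conditioned. Natural extensions include decaying spectra, a regularizer $\delta$ tending to zero, and a number of labelled points comparable to $n$ in Theorem 2.

## Appendix: Additional proofs

### Preliminaries

The Hanson–Wright inequality, Gaussian tail bounds and a union bound show that, w.h.p., for $B\in\{I_d,\Sigma_0,\Sigma_1,A\Sigma_0\}$ and all $j,l$,
$$\big|Y_j^\top BY_l-\mathbf 1_{j=l}\operatorname{tr}(B\Sigma_1)\big|\le C\sqrt d\,L,\qquad |\theta^\top Y_j|+|\theta^\top AY_j|\le C(\|\theta\|^2+\|\theta\|L).\tag{2}$$
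Since $\mathbb E|Y_1^\top Y_2|=O(\sqrt d)$, Markov's inequality also gives, w.h.p.,
$$\frac1{n^2}\sum_{j\ne l}|Y_j^\top Y_l|\le\sqrt{dL}.\tag{3}$$
We condition on targets satisfying (2) and (3).

Call a Gaussian vector of $\mathbb R^n$ *nearly standard* if its mean and covariance are entrywise within $\rho=n^{-c}$ of $0$ and $I_n$. Let $s_1^2=\operatorname{tr}\Sigma_1^2$. For $x\sim\mu$ and $y\sim\nu$, set
$$G_j=x^\top Y_j/s,\qquad H_j=y^\top Y_j/s_1 .$$
By (2), $G$ and $H$ are nearly standard given the label. We prove estimates given the label and then average over it. Note that $\mathbb E\|G\|_\infty^2\le CL^2$ and $\mathbb P(\|G\|_\infty>2L)\le n^{-2}$, and the same holds for $H$.

For $b\le1$, $\beta=bL$ and a fixed $\eta>0$, let
$$k_b(z)=e^{\beta z-\beta^2/2},\qquad \tilde k_b(z)=k_b(z)\mathbf 1\{|z-\beta|\le\eta L\}.$$
Then $\tilde k_b\le n^{(b+\eta)^2}$.

**Lemma 2.** *Let $G$ be nearly standard and let $I$ be a deterministic set of indices.*

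*(a) Uniformly for $t$ in a compact subset of $(0,\infty)$, the number of $j\in I$ with $G_j\ge tL$ has mean $|I|n^{-t^2+o(1)}$. If $|I|n^{-t^2}\ge n^c$, this number is at least $|I|n^{-t^2-o(1)}$ with probability $1-O(n^{-c'})$, for some $c'>0$.*

*(b) If $|I|\le2$, then $\prod_{j\in I}k_b(G_j)$ and $\prod_{j\in I}\tilde k_b(G_j)$ both have mean $1+O(n^{-c})$. Under the law tilted by the first product, $G-\beta\mathbf 1_I$ is nearly standard.*

*(c) Suppose that $b+\eta$ stays below a constant smaller than $1$, and that the numbers $v_j\in[0,C]$ have mean one. Then $\frac1n\sum_jv_j\tilde k_b(G_j)$ is within $O(n^{-c})$ of $1$ in $L^2$.*

*Proof.* (a) The mean is a Gaussian tail. On $[-CL,CL]^2$, the density of two coordinates is $1+O(\rho L^2)$ times the standard one, and likewise for a single coordinate. Hence the number $N$ of $j\in I$ with $G_j\in[tL,tL+1]$ has mean $|I|n^{-t^2+o(1)}$ and variance at most $\mathbb EN+O(\rho L^2)(\mathbb EN)^2$. Apply Chebyshev's inequality.

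(b) The first mean is a Gaussian Laplace transform. Tilting preserves the covariance and shifts the mean by $\beta\sum_{j\in I}\operatorname{Cov}(G,G_j)=\beta\mathbf 1_I+O(\rho L)$. The truncation therefore fails with tilted probability at most $n^{-\eta^2+o(1)}$.

(c) Expand the square. The off-diagonal terms are given by (b), and the diagonal contributes $O(n^{(b+\eta)^2-1})$. ∎

### Proof of Proposition 2

Choose $\eta$ with $b_1+\eta<1$. Let $K_{ij}=k_b(X_i^\top Y_j/s)$, and define $\tilde K_{ij}$ likewise with $\tilde k_b$. The Sinkhorn equations read
$$\frac1{v_j}=\frac1n\sum_i\frac{K_{ij}}{S_i},\qquad S_i=\frac1n\sum_lK_{il}v_l.\tag{4}$$
Call row $i$ *good* if $\frac1n\sum_l\tilde K_{il}\le2$ and $\frac1n\sum_l(K_{il}-\tilde K_{il})\le1/L$. Set $W_{ij}=\tilde K_{ij}/n$ on good rows and $W_{ij}=0$ on the others. The rows of $W$ are i.i.d., their sums are at most $2$, and their entries are at most $n^{-c}$.

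*Step 1: $W$ is nearly of rank one.* Fix a set $I$ of one or two indices, and tilt the law of row $i$ by $\prod_{j\in I}K_{ij}$. By Lemma 2(b,c) and the inequalities of Markov and Chebyshev, the following hold with tilted probability $1-O(n^{-c})$:

- the entries indexed by $I$ are not truncated;
- $\frac1n\sum_{l\notin I}\tilde K_{il}\le3/2$;
- $\frac1n\sum_{l\notin I}(K_{il}-\tilde K_{il})\le1/L$.

Such a row is good. Therefore
$$\mathbb EW_{ij}=\frac{1+O(n^{-c})}n,\qquad \mathbb E[W_{ij}W_{il}]=\frac{1+O(n^{-c})}{n^2}\quad(j\ne l).$$
By Chernoff's bound, all column sums of $W$ lie in $[1/2,2]$, except with probability $O(e^{-n^c})$.

Let $P=\mathbf 1\mathbf 1^\top/n$, and let $z_i$ be the rows of $W-P$. Then $\|z_i\|^2=O(n^{-c})$. The matrix $\sum_i\mathbb Ez_iz_i^\top$ has diagonal entries $O(n^{-c})$ and off-diagonal entries $O(n^{-1-c})$, so its norm is $O(n^{-c})$.

We use the matrix Chernoff bound (Tropp, 2012, Theorem 1.1). If independent positive semidefinite $n\times n$ matrices have norms at most $R$, and their expected sum has norm $\lambda\le t$, then their sum has norm at least $t$ with probability at most $n(e\lambda/t)^{t/R}$. Applied to the $z_iz_i^\top$, it gives $\|W-P\|\le n^{-c}$ for a smaller $c$, except with probability $O(e^{-n^c})$. A union bound covers all temperatures in question.

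*Step 2: a linear inequality.* Let $M=W^\top W$. On good rows, $S_i\le(Wv)_i+\|v\|_\infty/L$. By Cauchy–Schwarz and (4),
$$\frac14\le\Big(\sum_iW_{ij}\Big)^2\le\Big(\sum_i\frac{W_{ij}}{S_i}\Big)\Big(\sum_iW_{ij}S_i\Big)\le\frac1{v_j}\Big((Mv)_j+\frac{2\|v\|_\infty}L\Big).$$
Thus $v\le4Mv+(8/L)\|v\|_\infty\mathbf 1$ coordinatewise. The matrix $M$ has nonnegative entries and row sums at most $4$. Iterating a fixed number $h$ of times gives
$$\|v\|_\infty\le4^h\|M^hv\|_\infty+o(1)\|v\|_\infty .$$

Write $M=P+\Xi$, where $\|\Xi\|\le3n^{-c}$. Then
$$M^h=\Xi^h+\sum_{i=0}^{h-1}M^iP\,\Xi^{h-1-i}.$$
We have $Pv=\mathbf 1$, and $\|P\Xi^iv\|_\infty\le\|\Xi\|^i\|v\|_\infty$ for $i\ge1$. Also $\|\Xi^hv\|_\infty\le\sqrt n\,\|\Xi\|^h\|v\|_\infty$. Choosing $h>1/(2c)$ yields $\|M^hv\|_\infty\le4^{h-1}+o(1)\|v\|_\infty$. Hence $\|v\|_\infty\le16^h$ for large $d$. ∎

From now on we also condition on the source training batch, assuming the conclusion of Proposition 2 for the required $b_1$. The scalings are then deterministic.

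### Proof of Proposition 3

(i) Write $p_j=v_jk_b(G_j)/(nS)$, with $S=\frac1n\sum_lv_lk_b(G_l)$. Lemma 2 gives $\mathbb P(S\le4)\ge1/2$ and $\mathbb P(S\le1/2)\le n^{-c}$. We amplify the second bound by convexity, in the spirit of Paouris and Valettas (2018).

The function $\log S$ is convex in $G$. By Prékopa's theorem, $t\mapsto\mathbb P(\log S\le t)$ is log-concave, so $\mathbb P(S\le4\cdot8^{-h})\le(2n^{-c})^h$ for $h\ge1$. Taking $h$ large and fixed, we get that outside an event of probability $n^{-3}$,
$$p_j\le\min\{1,Ck_b(G_j)/n\}\quad\text{for all }j.$$
The bound on $\mathbb E[p_jp_l]$ follows from Lemma 2(b). For $t\in[1,2]$ we have $p_j^2\le p_j^t$ and $\mathbb Ek_b(G_j)^t\le Cn^{b^2t(t-1)}$. Hence
$$\mathbb E\|p\|^2\le Cn^{-(t-1)(1-b^2t)}+n^{-3}.$$
The choice $t=\min\{2,(1+b^2)/(2b^2)\}$ gives the exponent $\chi(b)$.

(ii) Fix $j$, and let $\xi$ be the standardization of $G_j$. Write $G=G^\perp+\xi\operatorname{Cov}(G,\xi)$, where $G^\perp$ is independent of $\xi$. Given $G^\perp$, view $p_j$ as a function of $\xi$. The derivative of $\log(p_j/(1-p_j))$ is at least $\beta(1-C\rho)$. So $p_j$ is increasing and, for $t\ge0$,
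$$p_j(\xi+tL)\ge\tfrac12\min\{1,\ n^{2b_1t(1-C\rho)}p_j(\xi)\}.\tag{5}$$

Let $m_1=\mathbb E[p_j|G^\perp]$ and $m_2=\mathbb E[p_j^2|G^\perp]$. We claim that
$$m_1\ge\frac1{2n}\quad\Longrightarrow\quad m_2\ge m_1\,n^{-\chi(b_1)-o(1)}.$$
This suffices: $\sum_j\mathbb Em_1=1$, and the terms with $m_1<1/(2n)$ contribute at most $1/2$ to this sum.

Suppose $m_1\ge1/(2n)$. Since $\mathbb P(|\xi|>2L)\le2n^{-4}$ and $p_j$ is increasing, there is $z\in[0,2]$ such that $p_j(zL)\,n^{-z^2}\ge m_1/(CL)$. Write $p_j(zL)=n^{-h}$. Then $h+z^2\le1+o(1)$. For $0\le t\le h/(2b_1)$, integrate $p_j^2$ over $\{\xi\ge(z+t)L\}$ and use (5). This gives
$$m_2/m_1\ge n^{-g(t)-o(1)},\qquad g(t)=h-4b_1t+2zt+t^2 .$$
We distinguish three cases.

- If $z\ge2b_1$, take $t=0$. Then $g\le1-4b_1^2+o(1)$.
- If $0<2b_1-z\le h/(2b_1)$, take $t=2b_1-z$. Then $g\le1-z^2-(2b_1-z)^2+o(1)\le1-2b_1^2+o(1)$.
- Otherwise take $t=h/(2b_1)<2b_1-z$. Then $g=(z+t-b_1)^2-(z-b_1)^2\le(z+t-b_1)_+^2$. Moreover $z+t-b_1<b_1$, and
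$$z+t-b_1\le\frac{1-b_1^2-(z-b_1)^2}{2b_1}+o(1).$$
Hence $g\le\min\{b_1^2,(1-b_1^2)^2/(4b_1^2)\}+o(1)$.

In each case $g\le\chi(b_1)+o(1)$, which proves the claim. ∎

### Proof of Theorem 1(ii) and Proposition 1

For $B\in\{A,I_d\}$, let $\tau_B=\operatorname{tr}(B\Sigma_0\Sigma_1)$. Both $\tau_{I_d}=s^2$ and $\tau_A=\operatorname{tr}(A^2\,\Sigma_0A\Sigma_0)$ are positive and of order $d$. Define
$$\mathcal R_B(\varepsilon)=\mathbb E\|T_\varepsilon(x)\|^2-2\,\mathbb E(Bx)^\top T_\varepsilon(x),$$
so that $e_\mu(\hat f_\varepsilon)=e_0+\mathcal R_A(\varepsilon)$.

By (2), and since $\mathbb E\max_j|(Bx)^\top Y_j|^2\le CdL^2$, at every temperature
$$\mathbb E\|T_\varepsilon\|^2=\operatorname{tr}(\Sigma_1)\,\mathbb E\|p\|^2+O(\sqrt dL),\qquad \mathbb E(Bx)^\top T_\varepsilon=O(\sqrt dL).\tag{6}$$
The Jacobian of $T_\varepsilon$ is $\varepsilon^{-1}(\sum_jp_jY_jY_j^\top-T_\varepsilon T_\varepsilon^\top)$. Gaussian integration by parts and (2) give, uniformly for $b\le1$,
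$$\mathbb E(Bx)^\top T_\varepsilon=\frac{\tau_BL}s\Big(b\,(1-\mathbb E\|p\|^2)+o(1)\Big).\tag{7}$$
Finally, Proposition 3(i) and (3) give $\mathbb E\|T_\varepsilon\|^2\le Cdn^{-\chi(b)}+C\sqrt{dL}$ when $b\le b_1<1$.

Fix a small $\eta>0$, and recall that $\chi(b_{\rm or})=a$. We obtain three estimates.

1. If $b\le b_{\rm or}-\eta$, then $\mathbb E\|T_\varepsilon\|^2=o(\sqrt dL)$ and $\mathcal R_B=-2(\tau_BL/s)(b+o(1))$.
2. If $b\le1$, then $\mathcal R_B\ge-2(\tau_BL/s)(b+o(1))$.
3. If $b\ge b_{\rm or}+\eta$, then $\mathbb E\|T_\varepsilon\|^2\ge n^c\sqrt d$ by Proposition 3(ii), so $\mathcal R_B>0$.

The grid values of $b$ become dense in $(0,1)$, and $\eta$ is arbitrary. Hence any minimizer of $\mathcal R_B$ has $b\to b_{\rm or}$, and the minimum is $-2(\tau_BL/s)(b_{\rm or}+o(1))$. Since $b_{\rm or}L\sim\beta_*$ by (1), the case $B=A$ is Theorem 1(ii).

Up to a term independent of $\varepsilon$, the held-out transport cost is the empirical version of $\mathcal R_{I_d}$. We have $\operatorname{Var}\|T_\varepsilon\|^2\le Cd\,\mathbb E\|T_\varepsilon\|^2$ and $\operatorname{Var}(x^\top T_\varepsilon)\le CdL^2$. By Chebyshev's inequality, except with probability $C(\sqrt d+L^2)/n$, the two empirical means deviate from their expectations by at most $\frac12\mathbb E\|T_\varepsilon\|^2+\sqrt d$ and $\sqrt d$ respectively. Since $|\mathcal E|=O(\log^2d)$, this holds w.h.p. on the whole grid.

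The three estimates therefore hold for the empirical criterion too. Its minimizer has $b\to b_{\rm or}$, and its minimum has the same asymptotics. By (7), the empirical mean of $\|T_\varepsilon\|^2$ at this minimizer is $o(\sqrt dL)$, and hence so is $\mathbb E\|T_\varepsilon\|^2$. As $\mathbb E\|p\|^2\to0$ there, (7) with $B=A$ proves Proposition 1. ∎

### Proof of Theorem 1(i)

Write $u=b_{\rm sd}=\sqrt{1-a}$ and $r=s_1/(\delta s)$. Since $s^2\le\|\Sigma_0\|_Fs_1\le\Lambda^2s_1^2$, we have $1+c\le r\le C$. Define
$$F(G)=\frac1\beta\log\Big(\frac1n\sum_jv_je^{\beta G_j}\Big),\qquad V(H)=\min_w\Big\{\frac{\mathrm{KL}(w|v/n)}\beta-r\,w^\top H+\frac{\|Yw\|^2}{2\delta s}\Big\}.$$
By Lemma 1, $\hat J(\varepsilon)/s$ is the test average of $F(G)+V(H)$, up to a term independent of $\varepsilon$. Both functions are $C$-Lipschitz for the supremum norm, so their variances are $O(L^2)$. Thus w.h.p. this average is within $1$ of
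$$\bar J(\varepsilon)=\mathbb EF(G)+\mathbb EV(H)$$
on the whole grid. We prove two bounds on $\bar J$.

*Step 1: if $b\to u$, then $\bar J\le-(r-1)uL+o(L)$.*

Jensen's inequality gives $\mathbb EF(G)\le bL/2+o(1)$. Fix a small $\eta$, and set $\tilde k=\tilde k_{u-2\eta}$ and $\tilde S=\frac1n\sum_jv_j\tilde k(H_j)$. By Lemma 2(c), $\tilde S\ge1/2$ with probability $1-o(1)$. On this event take $w_j=v_j\tilde k(H_j)/(n\tilde S)$. Then
$$\mathrm{KL}(w|v/n)\le\log(2n^{u^2}),\qquad w^\top H\ge(u-3\eta)L,\qquad \|w\|^2\le Cn^{(u-\eta)^2-1}=o(d^{-1/2}).$$
Off this event take $w=v/n$. There the entropy term vanishes, and the linear term contributes $o(L)$ in expectation.

By Lemma 2(b), $\mathbb E[w_jw_l]\le C/n^2$ for $j\ne l$. So (2) and (3) give $\mathbb E\|Yw\|^2=o(\sqrt dL)$. Altogether,
$$\bar J/L\le\frac b2+\frac{u^2}{2b}-r(u-3\eta)+o(1).$$
Since $\eta$ is arbitrary, Step 1 follows.

*Step 2: for each fixed $\eta_0\in(0,\min\{u,1-u\})$ there is $c>0$ such that $\bar J\ge-(r-1)uL+cL$ whenever $|b-u|\ge\eta_0$, whatever the scalings.*

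We first replace $G$ by $H$, using the argument of Chatterjee (2005). We have $\sum_{j,l}|\partial_{jl}F|\le2\beta$, so Gaussian interpolation gives $|\mathbb EF(G)-\mathbb EF(H)|\le C\rho(1+\beta)$. If $\beta>\rho^{-1/2}$, then $F$ is uniformly within $\sqrt\rho\log n$ of the soft maximum, at inverse temperature $\rho^{-1/2}$, of the numbers $G_j+\beta^{-1}\log(v_j/n)$. In that case we interpolate this soft maximum instead. In both cases $\mathbb EF(G)=\mathbb EF(H)+o(1)$.

Let $w$ attain $V(H)$, and let $\pi$ be the probability vector $\pi_j\propto v_je^{\beta H_j}$. Then
$$F(H)+V(H)=\frac{\mathrm{KL}(w|\pi)}\beta-(r-1)\,w^\top H+\frac{\|Yw\|^2}{2\delta s}.\tag{8}$$
This is always at least $-(r-1)\|H\|_\infty$. It therefore suffices to prove the desired lower bound for (8) on an event of probability $1-o(1)$.

Fix $\eta>0$ sufficiently small compared with $\eta_0$ and $1-u-\eta_0$. Let $I$ index the $\lceil n^{1-3\eta}\rceil$ largest scalings, and define
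$$Q=\{j:H_j\ge(u+\eta^2)L\}\cup\{j\in I:H_j\ge(u-\eta)L\},\qquad U=\{j\notin Q:H_j\ge(u-\eta)L\}.$$
Let $t=u+\eta_0$ if $b>u$, and $t=u-\eta_0$ otherwise. We use Lemma 2(a), Markov's inequality and the identity $1-u^2=a$. With probability $1-o(1)$, we have $\|H\|_\infty\le2L$ and
$$|Q|\le n^{-c}\sqrt d,\qquad |U|\le n^{1-u^2+3\eta},\qquad \#\{j\in I:H_j\ge tL\}\ge n^{1-t^2-4\eta}.$$
We work on this event.

If $\|w\|^2\ge L^2/\sqrt d$, then by (2) the last term of (8) is at least $cL^2$, and we are done. Otherwise $w(Q)\le\sqrt{|Q|}\,\|w\|=o(1)$, so that
$$w^\top H/L\le u-\eta+(\eta+\eta^2)\,w(U)+o(1).\tag{9}$$
If $w(U)\le1/2$, the right side is at most $u-\eta/4$. We are then done, because $r-1\ge c$.

Suppose finally that $w(U)>1/2$. The set $U$ is disjoint from $I$, so every scaling in $U$ is at most every scaling in $I$. Hence $\pi(U)\le\sum_{U}e^{\beta H_j}/\sum_Ie^{\beta H_j}$, which gives
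$$\frac{\log(1/\pi(U))}{\log n}\ge(t-u)(2b-t-u)-(7+2b)\eta\ge\eta_0|b-u|-7\eta(1+b).$$
We have $1+b\le3|b-u|/\eta_0$, so the right side is at least $(1+b)\eta_0^2/4$ when $\eta\le\eta_0^2/84$. By data processing,
$$\frac{\mathrm{KL}(w|\pi)}\beta\ge\frac{w(U)\log(1/\pi(U))-\log2}{bL}\ge\frac{\eta_0^2}{16}L$$
for large $d$. By (9), $w^\top H\le(u+2\eta^2)L$. Thus (8) is at least $-(r-1)uL+\eta_0^2L/32$ for small $\eta$. This proves Step 2.

*Conclusion.* The two steps show that the selected value of $b$ tends to $u$ in probability. Since $uL\sim\sqrt{2\log(n/\sqrt d)}$, this is the formula for $\varepsilon_{\rm sd}$.

Both parts of Proposition 3 and the continuity of $\chi$ then give $\mathbb E\|p\|^2=n^{-\chi(u)+o(1)}$ at this temperature. A direct computation shows that $1-\alpha\chi(u)=\zeta(\alpha)>1/2$. The formula for the error follows from (6). ∎

### Proof of Theorem 2

Here $s=\sqrt d$. Set $\lambda=\|\theta\|^2/\sqrt d$, so that $d^{-1/4}\le\lambda\le d^{-1/8-c}$.

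*Step 1: a criterion for failure.* Let $x,x'\sim\mu$ be independent and let $\Delta=T(x)-T(x')$. Suppose that
$$|\theta^\top\Delta|<n^{-c}\|\Delta\|\quad\text{with probability }1-O(n^{-c}).\tag{10}$$
Consider the two target points $\theta+Z$ and $-\theta+Z$. They can disagree on which of $T(x)$ and $T(x')$ is nearer only if $Z^\top\Delta$ falls in a given interval of length $2|\theta^\top\Delta|$. This has probability $O(n^{-c})$. By a union bound over the $m^2=n^{o(1)}$ pairs of labelled points, w.h.p. both target points receive the same label. Hence $\mathrm{acc}(T)=\frac12+o(1)$.

For $T_0$, we have $\|\Delta\|\ge\sqrt d$ and $|\theta^\top\Delta|\le3\|\theta\|^2$ with probability $1-O(n^{-c})$, so (10) holds.

*Step 2: failure of the tuned maps.* Since $a>1/2$, we have $b_{\rm or}<1/2$ and $b_{\rm or}<b_{\rm sd}<1/\sqrt2$. Fix $b_1\in(b_{\rm sd},1/\sqrt2)$ and a small $\eta$. By Theorem 1, it suffices to prove (10) uniformly for $b\in[b_{\rm or}-\eta,b_1]$. Primes refer to $x'$.

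Let $z_j=\theta^\top Y_j/\|\theta\|^2$, which is $O(1)$ by (2). Then $\theta^\top T_\varepsilon(x)=\|\theta\|^2N/S$, where
$$N=\frac1n\sum_jv_jz_jk_b(G_j),\qquad S=\frac1n\sum_jv_jk_b(G_j).$$
Given the label, (2) shows that the $k_b(G_j)$ have means $1+O(L\lambda)$, variances $O(n^{2b^2})$ and covariances $O(L^3/\sqrt d)$. So $N$ and $S$ are within $C\phi$, in $L^2$, of $\frac1n\sum_jv_jz_j$ and $1$ respectively, where
$$\phi=L^2\lambda+n^{b^2-1/2}.$$
With probability $1-O(n^{-2\eta})$, we thus have $S,S'\in[1/2,2]$ and
$$|\theta^\top\Delta|\le C\|\theta\|^2n^\eta\phi.\tag{11}$$

We now bound $\|\Delta\|$ from below. The projections of the $Y_j$ onto $\theta^\perp$ form a $(d-1)\times n$ standard Gaussian matrix with $n=o(d)$. Its smallest singular value is w.h.p. at least $\sqrt d/2$, so $\|\Delta\|\ge\frac12\sqrt d\,\|p-p'\|$.

By Proposition 2, at least $cn$ indices have $v_j\ge1/2$. Put $t=\min\{2b,1\}-\eta$. With probability $1-O(n^{-c})$, at least $n^{1-t^2-o(1)}$ of these indices have $G_j\ge tL$, by Lemma 2(a). With probability $1-O(n^{-c})$, at least half of those have $G_j'\le tL-1$, by independence and Markov's inequality. For such $j$, we have $p_j\ge\frac14n^{2bt-b^2-1}$ and $p_j'\le4e^{-\beta}p_j\le p_j/2$. Summing the squares gives
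$$\|p-p'\|\ge n^{\psi(b)-\eta},\qquad \psi(b)=b^2-\tfrac12-\tfrac12(2b-1)_+^2 .$$

The function $\psi$ is increasing and $1$-Lipschitz on $[0,1]$, and $\psi(b_{\rm or})=-a/2$. So $\psi(b)\ge-a/2-\eta$. Also $\psi(b)\ge b^2-\frac12-\frac1{10}$, because $(\sqrt2-1)^2/2<1/10$. Combining these bounds with (11),
$$\frac{|\theta^\top\Delta|}{\|\Delta\|}\le CL^2n^{3\eta}\big(\lambda^2n^{a/2}+\lambda n^{1/10}\big).$$
Since $n^{a/2}=d^{1/4+o(1)}$, $n\le d$ and $\lambda\le d^{-1/8-c}$, this proves (10) for $\eta$ small enough.

*Step 3: success at high temperature.* Let $\varepsilon\ge d^2$, so that $\beta\le d^{-3/2}$. W.h.p., all energies of the training and labelled source points are at most $2L$ in absolute value. Then (4) gives $v_j=1+O(\beta L)$, and every labelled point $x$ satisfies
$$np_j(x)=v_j+\beta\Big(G_j-\frac1n\sum_lG_l\Big)+O(\beta^2L^2).$$

Let $\bar Y$ and $\hat\Sigma$ be the empirical mean and covariance of the $Y_j$. It follows that $T_\varepsilon(x)=T_\varepsilon(0)+\hat\Sigma x/\varepsilon+O(\beta^2L^2\sqrt d)$. Moreover, both $T_\varepsilon(x)-T_\varepsilon(0)$ and $T_\varepsilon(0)-\bar Y$ have norm $O(\beta L\sqrt d)$. A new target point $y$ has norm $O(\sqrt d)$ w.h.p., and then
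$$\frac\varepsilon2\Big(\|y-T_\varepsilon(0)\|^2-\|y-T_\varepsilon(x)\|^2\Big)=(y-\bar Y)^\top\hat\Sigma x+O(L^2).\tag{12}$$

The following three estimates hold w.h.p. over the training targets.

- The quantity $\theta^\top\hat\Sigma\theta$ is the empirical variance of the $\theta^\top Y_j$, and so equals $(1+o(1))\|\theta\|^4$.
- By (2), $\|\hat\Sigma\|_F^2\le n^{-2}\sum_{j,l}(Y_j^\top Y_l)^2\le Cd^2/n$.
- We have $\bar Y^\top\hat\Sigma\bar Y\le\frac1n\sum_j(\bar Y^\top Y_j-d/n)^2\le d/\sqrt n$, because the middle term has mean $O(d/n)$.

The assumption $\omega>\frac12-\frac\alpha4$ means that $d/\sqrt n\le n^{-c}\|\theta\|^4$. Write $x=\sigma\theta+Z$ and $y=\sigma'\theta+Z'$, and expand the bilinear form in (12). We use Cauchy–Schwarz, the inequality $\|\hat\Sigma z\|^2\le\|\hat\Sigma\|_F\,z^\top\hat\Sigma z$, and the identity $\mathbb E(Z'^\top\hat\Sigma Z)^2=\|\hat\Sigma\|_F^2$. They give
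$$\mathbb E\big|(y-\bar Y)^\top\hat\Sigma x-\sigma\sigma'\,\theta^\top\hat\Sigma\theta\big|^2\le n^{-c}\|\theta\|^8 .$$

By Chebyshev's inequality and a union bound, w.h.p. the right side of (12) equals $(\sigma\sigma'+o(1))\|\theta\|^4$ for all $m$ labelled points. Since $m\to\infty$, w.h.p. both labels occur among them. The nearest neighbor maximizes (12), so it carries the label $\sigma'$ of $y$. Hence $\mathrm{acc}(T_\varepsilon)\to1$. ∎
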